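\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\limp}{\Rightarrow}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\btw}{\mathit{btw}}
\newcommand{\err}{\mathit{err}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}

\title{Treewidth and the Completeness of Local Reasoning for Parameterized Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Local reasoning verifies a parameterized protocol by examining boundedly many processes at a time and leaving questions about the network to an oracle. Ashmore, Gurfinkel and Trefler proved their rule complete for \emph{completable} invariants. We determine when this hypothesis can be dropped if the invariant may first be strengthened. The given invariant speaks about states, edges and process kinds. The proof may use any predicates and facts about the topology, but no ghost state.

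Over a class of connected graphs of bounded degree, every finite-state protocol with a universal inductive invariant has a local proof if and only if the class has bounded treewidth. Suppose that each check may add only processes near the acting process. Then, for classes also closed under subdivision, the exact condition is that minimal edge cuts have bounded size.

We also treat invariants with arbitrary quantifiers, for finite-state protocols with one initial state per process kind. Verification reduces to pure First Order Logic (FOL) on networks of bounded clique-width, and on bounded-degree networks of logarithmic treewidth. On every bounded-degree class whose treewidth is not polylogarithmic, such as grids, some protocol has an inductive neighbourhood invariant but no first-order proof.
\end{abstract}

\section{Introduction}

A parameterized protocol must be correct on every network in an infinite family. Deductive tools such as Ivy~\cite{ivy} establish this by checking an inductive invariant in First Order Logic (FOL). The solver knows the network only through axioms. It may therefore reject an invariant that is inductive on every actual network.

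Ashmore, Gurfinkel and Trefler~\cite{agt} replace the axioms with an oracle for the topology. Their rule checks each instance of a universal invariant using only the processes in that instance and the neighbourhood of the process that moves. They prove the rule complete when the invariant and the initial condition are \emph{completable}, meaning that every partial configuration satisfying them extends to a full one. This is a strong requirement, and their own invariant for leader election does not meet it.

An engineer whose invariant is rejected will try a stronger one. The basic question about the method is thus whether \emph{some} strengthening is accepted. When can reasoning about states be separated from reasoning about the topology? We show that the answer is governed by the sizes of cuts in the network.

The paper makes three contributions. Throughout, networks are connected, processes and edges may carry arbitrary labels from finite sets, and proofs do not add ghost state.

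First, we consider \emph{local proofs}, which instantiate a universal invariant on boundedly many processes chosen by the oracle. For finite-state protocols these are exactly the universal invariants that FOL can verify from true facts about the topology (Sec.~\ref{sec:local}). On a graph class of bounded degree, every universal inductive invariant over states, edges and labels can be strengthened to a local proof \emph{if and only if the class has bounded treewidth} (Theorems~\ref{thm:tw} and~\ref{thm:lbtw}). The positive direction also allows infinite data, provided the invariant compares data only between nearby processes.

Second, we consider proofs in the form of~\cite{agt}, where each check adds only a neighbourhood of the acting process, of some fixed radius. These are complete in the same sense when minimal edge cuts have bounded size, as in rings, trees and rings of rings. For bounded-degree classes closed under subdivision, this condition is also necessary (Theorems~\ref{thm:bond} and~\ref{thm:lbbond}).

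Third, we allow arbitrary quantifiers, for finite-state protocols with one initial state per process kind. Every first-order inductive invariant can then be strengthened to one that FOL verifies, on topologies of bounded clique-width and any degree, and on bounded-degree networks with $n$ processes and treewidth $O(\log n)$ (Theorem~\ref{thm:fo}). This fails on every bounded-degree class whose treewidth is not $(\log n)^{O(1)}$ (Theorem~\ref{thm:lbfo}). On grids, in particular, no choice of invariant and topological axioms repairs the failure.

Two examples accompany the results. A ring protocol over ordered data serves as a running example. A protocol that checks parities (Sec.~\ref{sec:parity}) gives all three lower bounds.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Networks.}
A \emph{network} is a finite connected graph on a set $V$ of $n\ge2$ processes. Each process has a \emph{kind} and each ordered pair of neighbours has a \emph{label}, both from fixed finite sets. A \emph{topology} is a class of networks. It is \emph{over} a graph class $\cG$ if all its underlying graphs lie in $\cG$. We write $N_r(X)$ for the set of processes within distance $r$ of $X$. Unless stated otherwise, all degrees are at most a constant $\Delta$, and networks carry no further relations.

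\paragraph{Protocols.}
A protocol has a set $Q$ of local states, a non-empty set of initial states for each kind, and finitely many rules. It is \emph{finite-state} if $Q$ is finite. A \emph{configuration} is a map $c:V\to Q$.

A rule applies to the tuples $\bar p=(p_1,\dots,p_j)$ of distinct processes in $N_1(p_1)$ that satisfy a quantifier-free condition on kinds and labels. It specifies a relation between the old and new states of these \emph{participants}. A \emph{step at $\bar p$} follows this relation and changes no other process. We identify a tuple with its set of entries when convenient.

The bad configurations are given by $\Bad=\exists\bar x\cdot\beta(\bar x)$, with $\beta$ quantifier-free. We let $b$ bound the lengths of $\bar p$ and $\bar x$. For finite $Q$, the sentences $\Init$ and $\Tr$ describe the initial configurations and the steps.

\paragraph{Invariants.}
A property $J$ of configurations is a \emph{valid invariant} if, on every network of the topology, it holds initially, is preserved by steps, and excludes $\Bad$. This is the condition $\mathit{InvOk}$ of~\cite{agt} together with safety.

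We call $J$ \emph{universal} if it has the form $\forall x_1,\dots,x_k\cdot\varphi$. Here $\varphi$ is a Boolean combination of equalities, kinds, edge labels and \emph{tests}. A test $\theta(x_i)$ is any property of the ball of a fixed radius around $x_i$, including its states. For finite $Q$ this covers every universal sentence about the network and its states, including non-local ones such as ``at most one process has a token''. For infinite $Q$ it allows data to be compared only within a bounded distance.

\paragraph{Carvings.}
A \emph{carving} of a network is a tree with leaf set $V$ whose inner nodes have degree three. A \emph{region} is the non-empty set of leaves in one component left after deleting at most two tree edges. Thus $V$ and all singletons are regions, and there are $O(n^2)$ regions. The following facts are standard.

\begin{lemma}\label{lem:carve}
(a) Given $j$ regions, $V$ has a partition into at most $8j+1$ regions such that each given region is a union of parts.

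(b) A network of treewidth at most $t$ has a carving in which at most $2\Delta(t+1)$ edges leave any region.
\end{lemma}
\begin{proof}
(a) Mark the at most $2j$ tree edges that define the regions, and let $S$ be the smallest subtree containing them. Also mark the edges at each node of degree three in $S$. At most $8j$ edges are now marked. After deleting them, each component is a single inner node or is incident with at most two marked edges. The non-empty leaf sets of the components form the partition.

(b) Take a tree decomposition of width $t$. Give each process $v$ a new leaf with bag $\{v\}$, attached to a bag containing $v$. Duplicate bags until all degrees are at most three. A network edge that crosses a tree edge has an endpoint in the bags at both ends of that tree edge, so at most $\Delta(t+1)$ edges cross. Now prune the other leaves and suppress nodes of degree two.\qed
\end{proof}

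\section{Local Proofs}
\label{sec:local}

We first say what it means to reduce verification to pure FOL. A predicate or sentence is \emph{static} if it does not depend on the states.

\begin{definition}
A \emph{first-order proof} for a finite-state protocol on a topology consists of:
\begin{itemize}
\item finitely many new static predicates, interpreted arbitrarily on each network;
\item a static sentence $\Ax$ that is true on every network;
\item a sentence $\Inv$ such that the following hold in all structures, finite or infinite:
\end{itemize}
\[
\Ax\land\Init\limp\Inv,\qquad
\Ax\land\Inv\land\Tr\limp\Inv',\qquad
\Ax\land\Inv\limp\neg\Bad .
\]
\end{definition}

The betweenness predicate $\btw$ of a ring, with its axioms~\cite{ivy}, is one choice of static predicates and $\Ax$. The answers of a topology oracle are another.

We next describe proofs by the processes they examine. Suppose that each network has a family of subsets $X\subseteq V$, called \emph{scopes}, and a relation $\Inv_X\subseteq Q^X$ for each scope. We write $c\models_W\Inv$ if $c|_X\in\Inv_X$ for every scope $X\subseteq W$.

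\begin{definition}
These data form a \emph{local proof} if there are constants $K\le L$ such that, on every network, scopes have size at most $K$ and there are sets $W(X,\bar p)\supseteq X\cup\bar p$ and $W(\bar x)\supseteq\bar x$ of size at most $L$ with the following properties.
\begin{description}
\item[(I)] If $c$ is initial, then $c|_X\in\Inv_X$ for every scope $X$.
\item[(C)] If $c\models_{W(X,\bar p)}\Inv$ and a step at $\bar p$ takes $c$ to $c'$, then $c'|_X\in\Inv_X$.
\item[(S)] If $c\models_{W(\bar x)}\Inv$, then $\beta(\bar x)$ is false in $c$.
\end{description}
They form a \emph{neighbourhood proof} if, for some constant $\rho\ge1$, we can take $W(X,\bar p)=X\cup N_\rho(p_1)$ and $W(\bar x)=N_\rho(\bar x)$.
\end{definition}

The rule of~\cite{agt} has the form of a neighbourhood proof with $\rho=1$. Its topological predicates select the scopes and their relations. Taking a larger $\rho$ amounts to declaring extra edge functions that the transitions ignore. General local proofs also let the oracle name distant processes. This is all the extra power that FOL provides for universal sentences.

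\begin{lemma}\label{lem:herbrand}
A finite-state protocol has a local proof if and only if it has a first-order proof in which $\Inv$ is a universal sentence.
\end{lemma}
\begin{proof}
Take a local proof. For $j\le K$ and $R\subseteq Q^j$, let $\Top_R(x_1,\dots,x_j)$ say that the $x_i$ enumerate a scope whose relation is $R$. Let $\Inv$ say that $\Top_R(\bar x)$ implies that the states of $\bar x$ lie in $R$. Whether (C) holds depends only on the quantifier-free static type of a tuple listing $X$, $\bar p$ and $W$. Let $\Ax$ say that every scope and participant tuple can be extended by $L$ processes to a type for which (C) holds. Add the corresponding statements for (I) and (S). The three implications follow.

Conversely, let $\Inv=\forall x_1,\dots,x_K\cdot\varphi$. Make every set of size at most $K$ a scope, and let $\Inv_X$ require $\varphi$ on all tuples over $X$. Then (I) holds. Skolemize $\Ax$. On each network its Skolem functions can be interpreted independently of the states.

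For each rule, introduce constants for the participants and for a tuple violating $\varphi$ after the step. By Herbrand's theorem, the instances of $\varphi$ on finitely many terms over these constants already give a contradiction. Let $W(X,\bar p)$ consist of $X$, $\bar p$ and the values of these terms, as the violating tuple ranges over $X$. This set has bounded size and satisfies (C). The same argument gives (S).\qed
\end{proof}

\begin{example}\label{ex:ring}
Consider directed rings with one leader, on which no process initially holds a number. The leader may pick a rational number, once. Any other process whose predecessor holds a number may pick a larger one, once. The leader enters the bad state $\err$ if its predecessor holds a number no larger than its own.

Let $J$ say that no process is in $\err$, and that each non-leader with a number has a predecessor with a smaller number. This invariant is valid, but its clauses do not form a local proof. On a long ring every bounded set $W$ misses some process, and there the increasing sequence can restart unnoticed.\qed
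\end{example}

\section{Completing an Invariant}
\label{sec:complete}

Fix a valid universal invariant $J=\forall x_1,\dots,x_k\cdot\varphi$ with $k\ge1$. We will strengthen it by its own projections:
\begin{equation}\label{eq:proj}
\Inv_X=\{\,c|_X : c\text{ satisfies }J\,\}.
\end{equation}
An assignment in $\Inv_X$ can be completed by definition. To prove (C), however, we must complete an assignment to the larger set $X\cup\bar p$. Simply making that set a scope only moves the problem to still larger sets. This section gives a condition under which boundedly many processes are enough.

We begin with a one-sided form of Hanf's lemma. The proof follows~\cite{fsv}.

\begin{lemma}\label{lem:hanf}
There are $r,T\ge1$ and a way to give each process $v$ one of finitely many \emph{colours}, determined by $N_r(v)$ and its states, with the following property. Let $c,d$ be configurations of one network. If $c$ satisfies $J$, and each colour occurs in $c$ at least $T$ times or at least as often as in $d$, then $d$ satisfies $J$.
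\end{lemma}
\begin{proof}
Regard the tests as unary predicates. Put $R_k=0$ and $R_i=3R_{i+1}+1$. The colour of $v$ is the isomorphism type of the ball of radius $R_0$ centred at $v$, with its kinds, labels and test predicates. Let $r$ be $R_0$ plus the radius of the tests, and let $T=k(\Delta+1)^{R_0}+1$.

Suppose $x_1,\dots,x_k$ falsify $\varphi$ in $d$. We choose $y_1,\dots,y_k$ in turn. We maintain an isomorphism from $N_{R_i}(x_1,\dots,x_i)$ in $d$ to $N_{R_i}(y_1,\dots,y_i)$ in $c$ that sends each $x_j$ to $y_j$.

Write $R=R_{i+1}$. If $x_{i+1}$ is within distance $2R+1$ of an earlier $x_j$, let $y_{i+1}$ be its image. Otherwise let $\sigma$ be the type of its ball of radius $R$. The same number $s<T$ of processes of type $\sigma$ lie within distance $2R+1$ of the earlier $x_j$ and of the earlier $y_j$. There are more than $s$ processes of type $\sigma$ in $d$. Since $\sigma$ is a union of colours, there are more than $s$ in $c$. So we can choose $y_{i+1}$ of type $\sigma$ at distance more than $2R+1$ from the earlier $y_j$.

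In the end $y_1,\dots,y_k$ falsify $\varphi$ in $c$, a contradiction.\qed
\end{proof}

The \emph{boundary} of a set $D\subseteq V$ is
\[
\partial D=\{\,u: N_r(u)\text{ meets both }D\text{ and }V\setminus D\,\}.
\]
In particular, $\partial\{v\}=N_r(v)$. For a partition $\cP$ of $V$, let $\partial\cP=\bigcup_{D\in\cP}\partial D$. This is the set of all $u$ such that $N_r(u)$ meets two parts. Each such $u$ lies in the boundary of its own part.

\begin{lemma}\label{lem:glue}
Let $a$ be a configuration, and for each $D\in\cP$ let $c_D$ be a configuration that agrees with $a$ on $\partial D$. Let $c$ equal $c_D$ on each $D$. Then $c$ agrees with $a$ on $\partial\cP$, and with $c_D$ on $N_r(v)$ for each $v\in D$.
\end{lemma}
\begin{proof}
The first claim holds because each $u\in\partial\cP$ is in the boundary of its own part. If $v\in D$ and $u\in N_r(v)\setminus D$, then $u\in\partial D$, so $c(u)=a(u)=c_D(u)$.\qed
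\end{proof}

Gluing does not by itself preserve $J$. For instance, two parts may each be forced by their boundaries to contain a token. The next lemma says that every such conflict shows up among boundedly many parts. The bound does not depend on the sizes of the boundaries.

\begin{lemma}\label{lem:helly}
There is a number $m$, depending only on $J$, $\Delta$ and the sets of kinds and labels, with the following property. Let $\cP$ be a partition of a network and $a$ a configuration. Suppose that, for any at most $m$ parts, some configuration satisfying $J$ agrees with $a$ on their boundaries. Then some configuration satisfying $J$ agrees with $a$ on $\partial\cP$.
\end{lemma}
\begin{proof}
The \emph{count vector} of a part in a configuration records how often each colour occurs in it, up to $T$. Let $M$ be the number of possible vectors. The \emph{profile} of a part $D$ is the set of its count vectors over all configurations that agree with $a$ on $\partial D$. Put $m=TM2^M$.

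For each profile, keep $TM$ parts with that profile, or all of them if there are fewer. By assumption, some $c$ satisfying $J$ agrees with $a$ on the boundaries of the kept parts. Put $c_D=c$ for each kept part $D$.

Let $D$ be a part that was not kept. Among the $TM$ kept parts with its profile, at least $T$ have the same count vector $y$ in $c$. This vector belongs to the profile. So we can choose $c_D$ that agrees with $a$ on $\partial D$ and gives $D$ the vector $y$.

Glue the $c_D$ into a configuration $d$ by Lemma~\ref{lem:glue}. A colour that occurs in $d$ outside the kept parts occurs at least $T$ times in $c$. Any other colour occurs in $c$ at least as often as in $d$. By Lemma~\ref{lem:hanf}, $d$ satisfies $J$.\qed
\end{proof}

From now on we enlarge $m$ so that $m\ge\max(\Delta,b)$.

\begin{lemma}\label{lem:criterion}
For any family of scopes, the relations~\eqref{eq:proj} satisfy (I). They satisfy (S) if $W(\bar x)$ contains a scope that contains $\bar x$. They satisfy (C) if $\bar p$ misses $X$, or if there is a partition $\cP$ such that
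\begin{enumerate}
\item $X\cup\bar p\subseteq\partial\cP\subseteq W(X,\bar p)$, and
\item the union of the boundaries of any at most $m$ parts is a scope.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditions (I) and (S) hold because $J$ is true initially and excludes $\Bad$. If $\bar p$ misses $X$, then $c'|_X=c|_X$.

Otherwise suppose $c\models_{W(X,\bar p)}\Inv$. By Lemma~\ref{lem:helly}, some $d$ satisfying $J$ agrees with $c$ on $\partial\cP$, and hence on $X\cup\bar p$. The step from $c$ to $c'$ can therefore be taken from $d$. It leads to a configuration $d'$ that agrees with $c'$ on $X$. Since $J$ is inductive, $d'$ satisfies $J$. Thus $c'|_X\in\Inv_X$.\qed
\end{proof}

\section{Completeness}
\label{sec:upper}

Local proofs and first-order proofs are sound, by induction on the length of an execution. This section proves three completeness theorems.

\paragraph{Local proofs.}
At bounded treewidth it suffices to take all projections of $J$ up to a fixed arity.

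\begin{theorem}\label{thm:tw}
On a topology of bounded degree and treewidth at most $t$, every protocol with a valid universal invariant has a local proof. One can take $K=O(t)$ and $L=O(t^2)$, where the constants depend on the protocol, the invariant and $\Delta$.
\end{theorem}
\begin{proof}
Use the carvings of Lemma~\ref{lem:carve}(b). Every process in $\partial D$ is within distance $r$ of an endpoint of an edge leaving $D$. So each region has $|\partial D|\le h$, where $h=4\Delta(t+1)(\Delta+1)^r$. Let $K=mh$, and let every set of size at most $K$ be a scope.

Given $X$ and $\bar p$, Lemma~\ref{lem:carve}(a) provides a partition $\cP$ into at most $8(K+b)+1$ regions in which every element of $X\cup\bar p$ is a singleton part. Put $W(X,\bar p)=\partial\cP$ and $W(\bar x)=\bar x$. Lemma~\ref{lem:criterion} applies, with $L=(8(K+b)+1)h$.\qed
\end{proof}

\paragraph{Neighbourhood proofs.}
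The preceding proof consults boundaries that may be far from both $X$ and $\bar p$. To avoid this, we give up the fixed carving and cut the network next to the acting process.

A \emph{bond} is the set of edges between two connected sets that partition $V$. Equivalently, it is a minimal edge cut. Bonds have one edge in a tree, two in a ring, and at most four in a ring whose edges are replaced by pairs of parallel paths.

\begin{theorem}\label{thm:bond}
On a topology of bounded degree whose bonds have bounded size, every protocol with a valid universal invariant has a neighbourhood proof.
\end{theorem}
\begin{proof}
Let bonds have at most $w$ edges. Call a non-empty set $D$ \emph{good} if it is connected and $V\setminus D$ has at most $m$ components. Singletons are good, since $m\ge\Delta$. For each component $C$ of $V\setminus D$, the set $V\setminus C$ is connected, so the edges leaving $C$ form a bond. Hence at most $mw$ edges leave a good set, and its boundary has bounded size.

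The scopes are the sets $X=\partial D_1\cup\dots\cup\partial D_j$, where $j\le m$ and the $D_i$ are disjoint good sets. Put $\rho=2r+1$. The set $N_r(\bar x)$ is a scope, which gives (S). Now let $\bar p$ meet a scope $X$. By Lemma~\ref{lem:criterion}, it suffices to find a partition $\cP$ into good sets with
\begin{equation}\label{eq:sandwich}
X\cup\bar p\subseteq\partial\cP\subseteq X\cup N_\rho(p_1).
\end{equation}

Let $\cP_0$ consist of the $D_i$ and the components of $V\setminus\bigcup_iD_i$. Such a component $O$ is good. Indeed, each component of $V\setminus O$ contains a neighbour of $O$, and therefore contains some $D_i$. Also $\partial\cP_0=X$. For if $u\notin X$, the connected set $N_r(u)$ lies inside one $D_i$ or misses them all, so it lies in one part.

Let $B=N_{r+1}(p_1)$. This set is connected. It contains $N_r(u)$ for some $u\in X$, so it is not contained in a part of $\cP_0$. Let $\cP$ consist of the singletons from $B$ and the components of $D\setminus B$, for $D\in\cP_0$.

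Let $D'$ be a component of $D\setminus B$. Every component of $V\setminus D'$ contains a neighbour of $D'$, which lies in $V\setminus D$ or in $B$. The set $B$ is connected, misses $D'$ and meets $V\setminus D$. So every component of $V\setminus D'$ contains a component of $V\setminus D$. Hence $D'$ is good.

Since $\cP$ refines $\cP_0$ and splits $B$ into singletons, $X\cup B\subseteq\partial\cP$. If $u\notin X\cup N_r(B)$, then $N_r(u)$ is a connected subset of some $D\setminus B$, so $u\notin\partial\cP$. As $\bar p\subseteq B$ and $N_r(B)=N_\rho(p_1)$, this proves~\eqref{eq:sandwich}.\qed
\end{proof}

\begin{example}
In Example~\ref{ex:ring}, order the ring starting from the leader. For $x$ before $y$, the projection of $J$ onto $\{x,y\}$ says that neither process is in $\err$, and that if $y$ holds a number then $x$ holds a smaller one. These pairs already give a neighbourhood proof with $\rho=1$. The predicate that selects them is betweenness relative to the leader. The construction thus recovers the auxiliary predicate that Ivy users supply by hand.\qed
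\end{example}

\paragraph{Presenting the proofs.}
Suppose states consist of finite control and a tuple of rationals, and the protocol and tests are quantifier-free over $<$. Then each relation~\eqref{eq:proj} is invariant under order automorphisms, so it is defined by one of finitely many quantifier-free formulas. Conditions (I), (C) and (S) become quantifier-free implications over a linear order.

For finite $Q$, the relations~\eqref{eq:proj} and both families of scopes are definable in monadic second-order logic (MSO). Suppose the topology is MSO-definable and has bounded treewidth. Then its MSO theory is decidable~\cite{ce}, so the required oracle can be implemented.

\paragraph{Arbitrary invariants.}
We now let $J$ be any first-order sentence. Part (a) of the next theorem also allows unbounded degree and finitely many further static relations, which $J$ may mention.

Consider tuples from a set $D$ whose length is at most the largest arity of a relation. Call two of them \emph{equivalent} if they have the same length and satisfy the same static atomic formulas with parameters outside $D$. A topology has \emph{bounded interfaces} if its networks have carvings in which every region has boundedly many equivalence classes.

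This holds at bounded treewidth and any degree, because boundedly many processes meet all edges leaving a region in Lemma~\ref{lem:carve}(b). It holds for labelled graphs of bounded clique-width, using the parse tree as the carving. It also holds for rings with $\btw$, using a carving whose regions are unions of at most three arcs.

\begin{theorem}\label{thm:fo}
Let a finite-state protocol with one initial state per kind have a valid first-order invariant $J$. It has a first-order proof if
\begin{enumerate}
\item[(a)] the topology has bounded interfaces, or
\item[(b)] the topology has bounded degree and treewidth $O(\log n)$, and $J$ and $\Bad$ mention only states, kinds, edge labels and equality.
\end{enumerate}
\end{theorem}

We strengthen $J$ by saying that every region looks as it could in a real network. This is trivially true on real networks, but it excludes spurious infinite models. FOL can check that a step preserves it.

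\begin{proof}
In both parts we name the $O(n^2)$ regions by tuples of processes of a fixed length, and add a static membership predicate.

\emph{Part (a).} Number the equivalence classes of each region. For a configuration $c$, let $c[D]$ be the structure on $D$ with the induced relations, the states, and a predicate for each class. Let $q$ bound the quantifier ranks of $J$ and $\Bad$. The \emph{type} of $D$ in $c$ is the set of sentences of rank at most $q$ true in $c[D]$. There are finitely many types, and each is defined by one sentence.

A type \emph{occurs} at $D$ if it is the type of $D$ in some configuration of that network. Add static predicates for the classes and for occurrence. Let $\Inv$ say that $J$ holds and that the current type of every region occurs at that region.

Suppose $D$ is partitioned into regions $D_1,\dots,D_s$. The class of a tuple from $D$, and the relations it satisfies, depend only on which parts contain its entries and on the classes of the resulting subtuples. To see this, replace the subtuples by equivalent ones, one at a time. Record this dependence in a finite table $\lambda$. The Feferman--Vaught theorem for disjoint unions and quantifier-free interpretations~\cite{makowsky} gives a function $f_\lambda$ that computes the type of the whole from the types of the parts. It does so in every structure assembled according to $\lambda$, finite or infinite.

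For each region $D$ and tuple $\bar p$, Lemma~\ref{lem:carve}(a) partitions $D$ into boundedly many regions so that the participants in $D$ are singleton parts. Its table $\lambda$ has the following properties.
\begin{enumerate}
\item[(i)] If each $\tau_i$ occurs at $D_i$, then $f_\lambda(\bar\tau)$ occurs at $D$.
\item[(ii)] A singleton part has an occurring type, whatever its state.
\item[(iii)] Suppose $D=V$, each $\tau_i$ occurs at $D_i$, and $J\in f_\lambda(\bar\tau)$. If $\bar\tau'$ results from changing the participants' states by an applicable rule, then $J\in f_\lambda(\bar\tau')$.
\end{enumerate}
For (i) and (iii), combine configurations witnessing the $\tau_i$ on the disjoint parts. For (iii), also use that $J$ is inductive.

There are finitely many tables and types. So the existence of such a partition and table for all $D$ and $\bar p$ is a static sentence. Let $\Ax$ be its conjunction with three more true static sentences:
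\begin{itemize}
\item $V$ is a region;
\item no type occurring at $V$ contains both $J$ and $\Bad$;
\item $\Inv$ holds when each process is in the initial state of its kind.
\end{itemize}
These three give the initial and safety implications.

Now take any model of $\Ax\land\Inv\land\Tr$, with the step at $\bar p$. Take any region $D$, partitioned as $\Ax$ provides. Before the step the parts have occurring types. Only singleton parts change, so by (ii) they still have occurring types afterwards. By (i), so does $D$. Applying (iii) to $V$ shows that $J$ holds afterwards. Hence $\Inv'$ holds.

\emph{Part (b).} By Hanf's theorem~\cite{fsv} there are $r,T\ge1$ with the following property. In structures of degree at most $\Delta$, finite or infinite, $J$ and $\Bad$ depend only on how often each isomorphism type of ball of radius $r$ occurs, counted up to $T$. Use these ball types as colours, and define boundaries with this $r$.

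In the carvings of Lemma~\ref{lem:carve}(b), each region has $|\partial D|=O(\log n)$. There are thus $n^{O(1)}$ assignments of states to $\partial D$, and we can name them by tuples of a fixed length. Add static predicates that give the state a name assigns to a process. Add others that say whether a name and a count vector occur together at $D$ in some configuration. Let $\Inv$ say that $J$ holds, and that each region has a name that matches its current boundary and occurs with its current count vector.

Given $D$ and $\bar p$, partition $V$ into boundedly many regions so that $D$ is a union of parts and each process in $N_r(\bar p)$ is a part. Suppose each part is given an occurring name and count vector, and the names agree wherever boundaries overlap. By Lemma~\ref{lem:glue}, they all come from one configuration. The names determine which steps are possible at $\bar p$. Such a step changes colours only in singleton parts, whose balls are covered by their names. So the new count vectors are determined as well.

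The following static sentence is therefore true. For all $D$ and $\bar p$ there is such a partition so that, for all such names, vectors and steps:
\begin{itemize}
\item some name for $D$ gives the participants in $\partial D$ their new states, agrees with the given names on the rest of $\partial D$, and occurs with the new count vector of $D$;
\item if the old total counts satisfy $J$, then so do the new ones.
\end{itemize}
Let $\Ax$ contain this sentence, the degree bound, and the analogues of the last three sentences in part (a). In any model of $\Ax\land\Inv\land\Tr$, the parts have names matching the current states. These names agree on overlaps, so the sentence yields $\Inv'$. The other two implications follow as before.\qed
\end{proof}

\section{Example: A Parity Protocol}
\label{sec:parity}

This section gives the matching lower bounds. All use one protocol, modelled on Tseitin's formulas~\cite{tseitin}.

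\paragraph{Network topology.}
Let $\cG$ be a class of connected graphs of degree at most $\Delta$. The \emph{parity topology} over $\cG$ consists of its graphs with all acyclic orientations that have a unique sink $t$. Every connected graph has such an orientation, for any choice of $t$: direct each edge towards the endpoint reached first by a search from $t$. Kinds and labels record the incoming and outgoing ports.

\paragraph{The protocol.}
Each process is initially idle and fires once, after all its in-neighbours have fired. A process other than $t$ chooses and stores a bit for each outgoing edge, so that the bits on all its edges have an even sum. The sink enters $\err$ if its incoming bits have an odd sum, and a final state otherwise. A configuration is bad if some process is in $\err$.

Let $J$ say that no process is in $\err$, and that each fired process has only fired in-neighbours and an even sum. This is a universal sentence that constrains each neighbourhood separately. It is also a valid invariant. When $t$ fires, all other processes have fired, since each has a directed path to $t$. Every bit is counted at two processes, so the sum at $t$ is even.

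\paragraph{Almost correct executions.}
Fix a firing order $v_1,\dots,v_n=t$. For an assignment $z$ of bits to the edges, let $C_u$ be the constraint that the sum at $u$ is even if $u\ne t$, and odd if $u=t$. These constraints form an unsatisfiable Tseitin formula.

Say that $z$ has \emph{defect} $v$ if it violates $C_v$ and no other constraint. The zero assignment has defect $t$. Flipping the bits along a path that starts at the defect moves the defect to the other end.

Let $c_i(z)$ be the configuration in which exactly $v_1,\dots,v_i$ have fired, with the bits given by $z$, and with $t$ in $\err$ if $i=n$. We use two facts.
\begin{enumerate}
\item[(F1)] If $z$ satisfies $C_{v_i}$, then firing $v_i$ can take $c_{i-1}(z)$ to $c_i(z)$.
\item[(F2)] The restriction $c_i(z)|_X$ depends only on the bits of edges that meet $X$.
\end{enumerate}

\paragraph{Local proofs.}
We use the theorem of Seymour and Thomas~\cite{st}. If $\tw(G)\ge L$, then one can assign to each set $W$ of at most $L$ vertices a component $H(W)$ of $G-W$, so that $W\subseteq W'$ implies $H(W')\subseteq H(W)$.

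\begin{theorem}\label{thm:lbtw}
Every local proof for the parity protocol on the parity topology over $\cG$ has $L>\tw(G)$ for all $G\in\cG$.
\end{theorem}
\begin{proof}
Suppose $\tw(G)\ge L$, and take $H$ as above. We show by induction on $i$ that $c_i(z)|_X\in\Inv_X$ for every scope $X$ and every $z$ with defect in $H(X)$. For $i=0$ this is (I).

For $i>0$, let $W=W(X,\bar p)$, where $\bar p$ lists the participants when $v_i$ fires. Since $H(W)\subseteq H(X)$, we can move the defect into $H(W)$ along a path inside $H(X)$. Call the result $z'$. Every scope $Y\subseteq W$ has $H(W)\subseteq H(Y)$, so the induction hypothesis gives $c_{i-1}(z')\models_W\Inv$.

The defect of $z'$ is not $v_i$, because $v_i\in W$. By (F1) and (C), $c_i(z')|_X\in\Inv_X$. The path avoided $X$, so $c_i(z)|_X=c_i(z')|_X$ by (F2). This completes the induction.

Finally, choose $z$ with defect in $H(W(t))$. Then $c_n(z)\models_{W(t)}\Inv$, although $t$ is in $\err$. This contradicts (S).\qed
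\end{proof}

\paragraph{Neighbourhood proofs.}
A neighbourhood proof cannot examine the far side of a subdivided bond while the near side is firing. We hide the defect there.

\begin{theorem}\label{thm:lbbond}
Let $\cG$ have bounded degree, be closed under subdivision, and have bonds of unbounded size. Then the parity protocol has no neighbourhood proof on the parity topology over $\cG$.
\end{theorem}
\begin{proof}
Suppose there is one, with parameters $K$ and $\rho$. Take a graph in $\cG$ with a bond of more than $K$ edges between connected sets $A$ and $B$. Replace each bond edge by a path with $\rho+1$ inner vertices. Orient $A$ towards an endpoint $a$ of one of these paths, the paths from $A$ to $B$, and $B$ towards some $t\in B$.

Call the vertices of $B$ and the last inner vertex of each path \emph{late}. All late vertices are at distance more than $\rho$ from $A$. Choose a firing order in which the other vertices come first, as $v_1,\dots,v_j$. Fix $z$ with defect $a$. We claim that $c_i(z)|_X\in\Inv_X$ for all $i\ge j$ and all scopes $X$ disjoint from $A$.

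Let $i=j$. Some path has no inner vertex in $X$. Move the defect through $A$ and along this path to its last inner vertex, obtaining $z'$. The new defect is late, so $c_j(z')$ is reachable by (F1). Hence $c_j(z')|_X\in\Inv_X$. By (F2), this restriction equals $c_j(z)|_X$.

For $i>j$, the set $X\cup N_\rho(v_i)$ is disjoint from $A$, and $v_i\ne a$. The claim follows from the induction hypothesis, (F1) and (C).

At $i=n$ we obtain $c_n(z)\models_{N_\rho(t)}\Inv$, which contradicts (S).\qed
\end{proof}

\paragraph{First-order proofs.}
We use two results from proof complexity.

The first is the Paris--Wilkie translation~\cite{pw,krajicek}. Expand a relational sentence over an $n$-element domain by replacing quantifiers with conjunctions and disjunctions. If the sentence is valid in FOL, its expansions have Frege proofs of constant depth and size $n^{O(1)}$.

The second is due to Galesi, Itsykson, Riazanov and Sofronova~\cite{girs}, extending H{\aa}stad~\cite{hastad}. For each depth $d$ there is $\varepsilon>0$ with the following property. For connected $G$ of sufficiently large treewidth, depth-$d$ Frege refutations of an unsatisfiable Tseitin formula on $G$ have size at least $2^{\tw(G)^\varepsilon}$.

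\begin{theorem}\label{thm:lbfo}
Let $\cG$ have bounded degree. If the parity protocol has a first-order proof on the parity topology over $\cG$, then the $n$-vertex graphs in $\cG$ have treewidth $(\log n)^{O(1)}$.
\end{theorem}
\begin{proof}
Encode states by unary predicates, and expand the three valid implications over a network with $n$ processes. Replace static atoms by their truth values. The expansion of $\Ax$ becomes a true formula without variables, so it has a proof of constant depth and polynomial size.

Treat the bits $z_e$ as propositional variables. The state of a process in $c_i(z)$ is described by formulas in at most $\Delta$ of them. Let $I_i$ be the expansion of $\Inv$ with these formulas substituted for the state atoms. The first implication gives a proof of $I_0$, and the third gives a proof of $\neg I_n$.

Substitute $c_{i-1}(z)$ and $c_i(z)$ into the second implication. The expansion of $\Tr$ has a short derivation from $C_{v_i}$. Its part about the participants is the constant-size implication (F1), and its part about the other processes consists of identities. So $I_{i-1}\limp I_i$ is derivable from $C_{v_i}$.

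Chaining these $n$ implications refutes the Tseitin formula in constant depth and size $n^{O(1)}$. Hence $2^{\tw(G)^\varepsilon}\le n^{O(1)}$ whenever $\tw(G)$ is large.\qed
\end{proof}

\paragraph{The classification.}
We can now combine the two directions. In each item, the protocols range over all topologies over $\cG$.

\begin{corollary}
Let $\cG$ be a class of connected graphs.
\begin{enumerate}
\item Suppose $\cG$ has bounded degree. Every finite-state protocol with a valid universal invariant has a local proof, or equivalently a first-order proof with a universal $\Inv$, if and only if $\cG$ has bounded treewidth.
\item Suppose $\cG$ has bounded degree and is closed under subdivision. Every such protocol has a neighbourhood proof if and only if the bonds in $\cG$ have bounded size.
\item Suppose $\cG$ consists of the connected graphs in a minor-closed class. Every finite-state protocol with one initial state per kind and a valid first-order invariant has a first-order proof if and only if $\cG$ has bounded treewidth.
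\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Lemma~\ref{lem:herbrand} and Theorems~\ref{thm:tw} and~\ref{thm:lbtw}. Item 2 follows from Theorems~\ref{thm:bond} and~\ref{thm:lbbond}. In item 3, bounded treewidth suffices by Theorem~\ref{thm:fo}(a). Otherwise $\cG$ contains all square grids~\cite{rs}. These have degree at most four and treewidth $\sqrt n$, so Theorem~\ref{thm:lbfo} applies.\qed
\end{proof}

The parity protocol also separates the three kinds of proof. On subdivided ladders, which have treewidth two and large bonds, it has a local proof but no neighbourhood proof. On grids of side $\log n$, padded by a path to $n$ processes, it has a first-order proof but no local proof. On full grids it has no first-order proof.

\section{Related Work}

The framework, the topology oracle and the notion of completability are due to Ashmore, Gurfinkel and Trefler~\cite{agt}. They build on Owicki--Gries reasoning~\cite{og} and on the compositional method of Namjoshi and Trefler~\cite{nt}. Their completeness theorem concerns a given invariant and allows arbitrary first-order data. Ours change the invariant, restrict its use of data, and need no completability.

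Other completeness results for universal invariants rest on structural assumptions about the system. Hoenicke, Majumdar and Podelski~\cite{hmp} treat symmetric threads. View abstraction~\cite{ahh} is complete for a class of well-quasi-ordered systems. Cheng and Farzan~\cite{cf} prove a compositional scheme complete under sufficient conditions on the topology. We know of no earlier characterization of completeness up to strengthening by treewidth or bond size.

Feldman et al.~\cite{feldman} study bounded instantiation for checking invariants, and Elad, Padon and Shoham~\cite{eps} construct infinite counter-models to verification conditions. Our theorems say when strengthening can remove all such counter-models. A classical way to remove them is to add induction axioms, as in Doets~\cite{doets}. Theorem~\ref{thm:fo} uses the same method of composing types, but needs no axioms about states. The induction along an execution takes their place.

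Lisitsa~\cite{lisitsa} gives a different reduction of parameterized verification to FOL, in which configurations are terms and proofs are finite models. Structural invariants~\cite{bozga} are checked in MSO. Neither method is subject to our lower bounds.

The combinatorial ideas have close relatives in constraint satisfaction. Local consistency suffices at bounded treewidth~\cite{freuder}, and Atserias, Bulatov and Dalmau~\cite{abd} prove a converse. Moving a Tseitin defect according to a pursuit game is a known technique~\cite{gtt}. The additional difficulties here are that the added constraints must themselves be preserved locally, and that $J$ may constrain distant processes. Lemmas~\ref{lem:helly} and~\ref{lem:criterion} address these. The hardness behind Theorem~\ref{thm:lbfo} comes from~\cite{girs,hastad}; our part is the reduction from invariant proofs.

\section{Conclusion}

For finite-state protocols on networks of bounded degree, bounded treewidth is exactly what allows every universal invariant to be turned into a local proof. On classes closed under subdivision, bounded bonds are exactly what allows the proof to stay near the acting process. Quantifier alternation reaches logarithmic treewidth when initial states are fixed by kinds, but it cannot go beyond polylogarithmic treewidth.

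Several cases remain open. Theorems~\ref{thm:tw} and~\ref{thm:bond} do not cover given invariants that use $\btw$ or compare the data of distant processes, as the leader election invariant of~\cite{agt} does. Theorem~\ref{thm:fo} covers $\btw$ only for finite-state protocols, and its invariants need not be universal. We have not located the threshold between logarithmic and polylogarithmic treewidth. Finally, the lower bounds do not apply to proofs that add ghost state or induction axioms about states.

\end{document}
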